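# Center–Lipschitz Conditions for the Secant Method with Holomorphic Operators: a Hilbert Space Theorem and a Banach Space Counterexample

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether, for holomorphic operators, the center–Lipschitz constant can replace the Lipschitz constant in the classical convergence condition for the Secant method. In a Banach space it cannot. We construct a cubic polynomial operator, with a polynomial divided difference, that satisfies the resulting condition strictly on a ball of any prescribed radius, while its iterates tend to infinity. The two constants may be arbitrarily close, and the construction also applies to Newton's method. In a complex Hilbert space the replacement is valid for the mean–value divided difference, provided the domain contains a ball of explicit radius. The classical error bounds then hold with the smaller constant, and the condition cannot be weakened.

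**RESUMEN**

Estudiamos si, para operadores holomorfos, la constante centro–Lipschitz puede sustituir a la de Lipschitz en la condición clásica de convergencia del método de la secante. En espacios de Banach damos un contraejemplo cúbico, con una diferencia dividida polinómica; la construcción se aplica también al método de Newton. En espacios de Hilbert complejos la sustitución es válida y óptima para la diferencia dividida del valor medio, si el dominio contiene una bola de radio explícito.

## 1 Introduction

Let $F$ be a Fréchet–differentiable operator from an open convex subset $\mathcal D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. A semilocal convergence theorem for the equation

$$F(x)=0 \tag{1.1}$$

uses information around the initial points to guarantee that an iteration reaches a solution $x^\star$. Our subject is the Secant method

$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n)\quad(n\ge0),\qquad x_{-1},x_0\in\mathcal D, \tag{1.2}$$

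where $\delta F(x,y)\in\mathcal L(\mathcal X,\mathcal Y)$ approximates $F'$. Put $A=\delta F(x_{-1},x_0)$. The usual data are $\|x_0-x_{-1}\|\le c$, $\|A^{-1}F(x_0)\|\le\eta$, and

$$\|A^{-1}(\delta F(x,y)-F'(z))\|\le\ell\,(\|x-z\|+\|y-z\|), \tag{1.3}$$

$$\|A^{-1}(\delta F(x,y)-F'(x_0))\|\le\ell_0\,(\|x-x_0\|+\|y-x_0\|). \tag{1.4}$$

The classical sufficient condition is $\ell c+2\sqrt{\ell\eta}\le1$; see Dennis [8] and Potra [14]. Since $\ell_0$ can be much smaller than $\ell$, Argyros [2] and Argyros and Hilout [3], [4], [6] obtained conditions using both constants. Kantorovich's theorem [12] for Newton's method was refined in the same way in [1], [5]. Gutiérrez and Hernández [10] treated Newton's method under a center condition alone, with a threshold about one third of Kantorovich's.

The best possible outcome of this line of work would be the condition

$$\ell_0\,c+2\sqrt{\ell_0\,\eta}\le1. \tag{1.5}$$

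The operators used to illustrate $\ell_0<\ell$, such as the cubic integral operator in [3], are typically holomorphic. We therefore ask whether (1.5) suffices for holomorphic operators on complex spaces.

In Section 2 we prove that it does in a Hilbert space, for the divided difference used in the example of [3],

$$\delta F(x,y)=\int_0^1F'(x+\theta(y-x))\,d\theta. \tag{1.6}$$

The domain must contain the open ball $U(x_0,R)$ with $R=\max\{c,\sqrt{\eta/\ell_0}\}$. Hypothesis (1.3) is not needed.

In Section 3 we prove that (1.5) does not suffice in a Banach space. It fails for a cubic polynomial operator, however large the ball is and however close $\ell/\ell_0$ is to one. This holds for Newton's method, and for (1.2) with a polynomial divided difference other than (1.6).

We use three known ideas: the two–point operator Schwarz–Pick inequality, which goes back to de Branges and Rovnyak [7]; the description of Newton iterates by orders of trees, due to Esparza, Kiefer and Luttenberger [9]; and the unboundedness of triangular truncation, studied by Kwapień and Pełczyński [13].

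## 2 Semilocal Convergence Analysis of the Secant Method in Hilbert Space

We begin with the majorizing sequence, in normalized form. Let $0<h\le1$, $c\ge0$, $R\ge\max\{c,\sqrt h\}$, and $\psi(t)=(t^2-2t+h)/2$. Define

$$t_{-1}=-c,\quad t_0=0,\quad t_{n+1}=t_n+\frac{2\psi(t_n)}{s_{n-1}+s_n},\qquad s_n=1-t_n,\quad d_n=t_{n+1}-t_n .$$

This is the Secant sequence of $\psi$. It increases strictly from $t_0$ to $1-\sqrt{1-h}\le\sqrt h$, and

$$(s_n+s_{n+1})\,d_{n+1}=2\psi(t_{n+1})=(d_{n-1}+d_n)\,d_n\qquad(n\ge0). \tag{2.1}$$

Set $\lambda_0=0$, $\lambda_n=d_n/(d_{n-1}+d_n)$ for $n\ge1$, and

$$\tau_n(\theta)=t_n+\theta d_n,\qquad \omega_n(\theta)=2(1-\theta)(1-\lambda_n)+2\theta\lambda_n,\qquad \chi(\tau)=\frac{R^2-2\tau+\tau^2}{2\tau}.$$

Each $\omega_n$ is a probability density on $[0,1]$.

**Lemma 2.1.** *For all $n\ge0$,*

$$\lambda_n+\lambda_{n+1}\le\frac{R^2-t_{n+1}^2}{t_{n+1}(s_n+s_{n+1})}. \tag{2.2}$$

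*Moreover, if $\nu$ is non–decreasing on $[0,1]$ and $\nu\ge\nu_0$ for a constant $\nu_0$, then*

$$\frac{s_n+s_{n+1}}4\int_0^1(\omega_n+\omega_{n+1})\,\nu\,d\theta\le\int_0^1\big[(1-\tau_n)\,\nu+\chi(\tau_n)(\nu-\nu_0)\big]\,d\theta. \tag{2.3}$$

**Proof.** Put $\Delta=\sqrt{1-h}$. For $n\ge0$ we have

$$s_{n+1}=\frac{s_ns_{n-1}+\Delta^2}{s_n+s_{n-1}},\qquad \lambda_{n+1}=\frac{\psi(t_{n+1})}{\psi(t_n)}=\frac{s_{n-1}^2-\Delta^2}{(s_{n-1}+s_n)^2}. \tag{2.4}$$

For $n=0$, the right side of (2.2) is at least $1$, because $2t_1\le h\le R^2$.

For $n=1$, we have $t_2(2-t_1)=h$. The right side is therefore $(R^2-t_2^2)/(h-t_2^2)\ge R^2/h\ge\max\{1,c^2\}$, which settles the case $c>2$. If $c\le2$, let $a=(1+c)/(2+c)\in[\frac12,\frac34]$. Then $s_1\ge a$, and (2.4) gives $\lambda_1+\lambda_2\le a^2+(1+a)^{-2}$. This convex function of $a$ is less than $1$ at both endpoints.

Let $n\ge2$. We may take $R^2=h$ and, by continuity, $h<1$. Write $s_k=\Delta\coth\alpha_k$. Then

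$$0<\alpha_{-1}\le\alpha_0,\qquad \alpha_{k+1}=\alpha_k+\alpha_{k-1},\qquad 2\psi(t_k)=\Delta^2/\sinh^2\alpha_k .$$

The function $S(\alpha)=(\sinh\alpha)/\alpha$ is increasing and logarithmically convex. With $r=\alpha_{n-1}/\alpha_n$, monotonicity gives

$$\lambda_n+\lambda_{n+1}\le r^2+(1+r)^{-2}.$$

Put $\alpha=\alpha_{n+1}$ and $u=\alpha-\alpha_0\ge\alpha_n$. The right side of (2.2) equals

$$\frac{\coth\alpha+\coth u}{\coth\alpha+\coth\alpha_n}=\frac{S(\alpha+u)/S(u)}{S(\alpha+\alpha_n)/S(\alpha_n)}\cdot\frac{2+\alpha_0/u}{2+r}\ge\frac{2+\alpha_0/u}{2+r}.$$

It remains to show that

$$(2+r)\big(r^2+(1+r)^{-2}\big)-2=(r^2+r-1)\,\frac{(1+r)^3-1}{(1+r)^2} \tag{2.5}$$

is at most $\alpha_0/u$. The number $|\alpha_{k-1}^2+\alpha_{k-1}\alpha_k-\alpha_k^2|$ is independent of $k$, and for $k=0$ it is at most $\alpha_0^2$. Hence (2.5) is at most $2\alpha_0^2/\alpha_n^2$. Since $\alpha_{n-2}\ge\alpha_0$, we have $u\le2(\alpha_n-\alpha_0)$, so $2\alpha_0u\le\alpha_n^2$. This proves (2.2).

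For (2.3), let

$$L=\tfrac14(s_n+s_{n+1})(\omega_n+\omega_{n+1})-(1-\tau_n).$$

This is an affine function of mean zero, and (2.2) says that $L(1)\le\chi(t_{n+1})$. The function $\chi$ is positive and decreasing on $(0,t_{n+1}]$. If $L(1)>0$, then $L\le\chi(\tau_n)$ pointwise. If $L(1)\le0$, then $L$ is non–increasing, and $\int L\nu\le0$ by Chebyshev's integral inequality. In both cases $\int L\nu=\int L(\nu-\nu_0)\le\int\chi(\tau_n)(\nu-\nu_0)$. $\diamondsuit$

The next result takes the place of (1.3). It gives a Lipschitz estimate in a family of larger norms, together with a coercivity estimate in the same norms.

**Lemma 2.2.** *Let $\mathcal X$ be a complex Hilbert space, and let $g:U(0,R)\to\mathcal L(\mathcal X)$ be holomorphic with $\|g(x)\|\le\|x\|$. Let $\gamma:[0,\bar\tau]\to\mathcal X$, $\bar\tau<R$, be piecewise affine and $1$–Lipschitz, with $\gamma(0)=0$. Put $T_\tau=g(\gamma(\tau))$ and*

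$$Q_\tau(v)=\frac{R^2\|v\|^2-\|T_\tau v\|^2}{R^2-\tau^2},\qquad P_\tau(v)=\frac{R^2\|v\|^2-\|T_\tau^*v\|^2}{R^2-\tau^2},\qquad N_\tau=\max\{P_\tau,Q_\tau\}^{1/2}.$$

*Then, for $0\le\sigma\le\tau\le\bar\tau$ with $\tau>0$,*

$$\|v\|\le N_\sigma(v)\le N_\tau(v), \tag{2.6}$$

$$|\langle(T_\tau-T_\sigma)v,w\rangle|\le(\tau-\sigma)\,N_\sigma(v)\,N_\tau(w), \tag{2.7}$$

$$\operatorname{Re}\langle(I-T_\tau)v,v\rangle\ge(1-\tau)N_\tau(v)^2+\chi(\tau)\big(N_\tau(v)^2-\|v\|^2\big). \tag{2.8}$$

**Proof.** Let $\Phi$ be a holomorphic function on the unit disc whose values are contractions. We claim that, for $z\ne\zeta$,

$$2\operatorname{Re}\Big\langle\frac{\Phi(z)-\Phi(\zeta)}{z-\zeta}v,w\Big\rangle\le\frac{\|v\|^2-\|\Phi(\zeta)v\|^2}{1-|\zeta|^2}+\frac{\|w\|^2-\|\Phi(z)^*w\|^2}{1-|z|^2}. \tag{2.9}$$

By dilation we may assume that $\Phi$ is holomorphic on the closed disc. Consider

$$f(\xi)=\frac v{\xi-\zeta}+\frac{\Phi(z)^*w}{1-\bar z\xi},\qquad \Phi(\xi)f(\xi)=\frac{\Phi(\zeta)v}{\xi-\zeta}+k(\xi).$$

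The function $k$ is holomorphic, so both sums are orthogonal in $L^2$ of the unit circle. Inequality (2.9) follows from $\|\Phi f\|_2\le\|f\|_2$ and

$$\|k\|_2^2\ge2\operatorname{Re}\langle k(z),w\rangle-\frac{\|w\|^2}{1-|z|^2}.$$

The last estimate is the expansion of $\|k-w/(1-\bar z\xi)\|_2^2\ge0$.

A complex line through $\gamma(\sigma)$ and $\gamma(\tau)$ meets $U(0,R)$ in a disc $\{x'+R'\xi e:|\xi|<1\}$, where $\|e\|=1$, $x'\perp e$ and $R'\le R$. At a point $x$ of this disc, $1-|\xi|^2=(R^2-\|x\|^2)/R'^2$. Apply (2.9) to $\Phi(\xi)=g(x'+R'\xi e)/R$, and optimize over complex multiples of $v$. Since $\|\gamma(\sigma)\|\le\sigma$ and $\|\gamma(\tau)\|\le\tau$, we get

$$|\langle(T_\tau-T_\sigma)v,w\rangle|^2\le(\tau-\sigma)^2Q_\sigma(v)P_\tau(w).$$

This implies (2.7). It also gives $|\langle\dot T_\tau v,w\rangle|^2\le Q_\tau(v)P_\tau(w)$ wherever $\gamma$ is differentiable.

From $T_\tau^*T_\tau\le\tau^2$ we obtain $Q_\tau(v)\ge\|v\|^2$ and $P_\tau(T_\tau v)\le\tau^2Q_\tau(v)$. Therefore

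$$(R^2-\tau^2)\,\frac d{d\tau}Q_\tau(v)=2\tau Q_\tau(v)-2\operatorname{Re}\langle\dot T_\tau v,T_\tau v\rangle\ge0 .$$

The same argument with adjoints applies to $P_\tau$, and (2.6) follows.

Finally, $\|T_\tau v-\tau v\|^2\ge0$ yields

$$2\tau\operatorname{Re}\langle(\tau-T_\tau)v,v\rangle\ge\tau^2\|v\|^2-\|T_\tau v\|^2=(R^2-\tau^2)(Q_\tau(v)-\|v\|^2).$$

The same lower bound holds with $P_\tau$ in place of $Q_\tau$. Together they give (2.8). $\diamondsuit$

**Definition 2.3.** *Let $\ell_0,\eta>0$, $c\ge0$, and $R=\max\{c,\sqrt{\eta/\ell_0}\}$. The class $\mathcal H(\ell_0,\eta,c)$ consists of the triplets $(F,x_{-1},x_0)$ such that:*

*(h₁) $\mathcal X$ is a complex Hilbert space, $\mathcal Y$ is a complex Banach space, and $F$ is holomorphic on an open convex set $\mathcal D\supseteq U(x_0,R)$;*

*(h₂) $x_{-1}\in\mathcal D$ and $\|x_0-x_{-1}\|\le c$;*

*(h₃) with $\delta F$ given by (1.6), the operator $A$ has a bounded inverse, $\|A^{-1}F(x_0)\|\le\eta$, and (1.4) holds on $\mathcal D$.*

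Such an $F$ is Lipschitz on $U(x_0,R)$, and we extend it to the closed ball by continuity.

**Theorem 2.4.** *Assume (1.5). Let $\{w_n\}$ be the Secant sequence of $\varphi(w)=\ell_0w^2-(1-\ell_0c)w+\eta$ with $w_{-1}=-c$, $w_0=0$, and let $w^\star$ be the smaller zero of $\varphi$.*

*For every $(F,x_{-1},x_0)\in\mathcal H(\ell_0,\eta,c)$, method (1.2) is well defined and converges to a solution $x^\star$ of (1.1), which is the only one in $\overline U(x_0,\sqrt{\eta/\ell_0})$. For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le w_{n+1}-w_n,\qquad \|x^\star-x_n\|\le w^\star-w_n. \tag{2.10}$$

**Proof.** Put $b=1-\ell_0c>0$ and $\rho=b/(2\ell_0)$. By (1.4), $\|I-A^{-1}F'(x_0)\|\le\ell_0c$. Thus $F'(x_0)$ is invertible and $\|F'(x_0)^{-1}A\|\le1/b$. Also $\|x_1-x_0\|\le\eta=w_1<R$, and

$$\|A^{-1}F(x_1)\|=\|A^{-1}(\delta F(x_0,x_1)-A)(x_1-x_0)\|\le\ell_0(\eta+c)\eta=\varphi(w_1).$$

Method (1.2) is affine invariant. We may therefore replace $F(x)$ by $\rho^{-1}F'(x_0)^{-1}F(x_0+\rho x)$, and $c,R$ by $c/\rho,R/\rho$. With $h=4\ell_0\eta/b^2$ we are then in the setting of Lemma 2.1, and $t_n=w_n/\rho$. Moreover,

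$$x_0=0,\qquad \|x_1\|\le t_1,\qquad \|F(x_1)\|\le\psi(t_1),$$

and $g=I-F'$ satisfies $\|g(x)\|\le\|x\|$ on $U(0,R)$.

Write $v_n=x_{n+1}-x_n$. Let $\gamma$ be the piecewise affine path with $\gamma(t_k)=x_k$, as far as the iterates have been constructed. We prove by induction that $v_{n+1}$ is defined and

$$\|v_{n+1}\|\le q_n:=\Big(\int_0^1\omega_{n+1}\,N_{\tau_n}(v_{n+1})^2\,d\theta\Big)^{1/2}\le d_{n+1}\qquad(n\ge0). \tag{2.11}$$

Assume (2.11) for all smaller indices. Then $\gamma$ is $1$–Lipschitz on $[0,t_{n+1}]$, so Lemma 2.2 applies. The operator $\delta F(x_n,x_{n+1})=I-\int_0^1T_{\tau_n}d\theta$ is invertible, because $\|T_{\tau_n}\|\le t_{n+1}<1$. Hence $v_{n+1}$ is defined, and we may assume that it is not zero. Put

$$p_n=\Big(\int_0^1\omega_n\,N_{\tau_n}(v_{n+1})^2\,d\theta\Big)^{1/2}.$$

By (2.6), both $p_n$ and $q_n$ are at least $\|v_{n+1}\|$. Integrate (2.8) and use (2.3) with $\nu=N_{\tau_n}(v_{n+1})^2$ and $\nu_0=\|v_{n+1}\|^2$. This gives

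$$\frac{s_n+s_{n+1}}2\,p_nq_n\le\frac{s_n+s_{n+1}}4(p_n^2+q_n^2)\le|\langle F(x_{n+1}),v_{n+1}\rangle|. \tag{2.12}$$

For $n=0$ the right side is at most $\psi(t_1)p_0$, so $q_0\le d_1$ by (2.1). For $n\ge1$,

$$F(x_{n+1})=-\int_0^1(T_{\tau_n}-T_{\tau_{n-1}})v_n\,d\theta,\qquad \tau_n-\tau_{n-1}=\frac{d_{n-1}+d_n}2\,\omega_n .$$

By (2.7) and the Cauchy–Schwarz inequality, the right side of (2.12) is at most $\frac12(d_{n-1}+d_n)\,q_{n-1}p_n$. Now (2.1) and $q_{n-1}\le d_n$ give $q_n\le d_{n+1}$, and the induction is complete.

Thus $\{x_n\}$ converges to some $x^\star$, and (2.10) holds. Since $\|F(x_n)\|\le2\|v_n\|$ for $n\ge1$, we have $F(x^\star)=0$.

For uniqueness, let $x\ne y$ lie in $\overline U(0,\sqrt h)$. Strict convexity of the norm gives $\int_0^1\|x+\theta(y-x)\|\,d\theta<1$. So $\delta F(x,y)$ is invertible, and $F(x)\ne F(y)$. $\diamondsuit$

**Remark 2.5.** Estimates (2.10) are the classical ones of [14] with $\ell_0$ in place of $\ell$. They are attained by $F=\varphi$. When (1.5) is strict, they give R–order at least $(1+\sqrt5)/2$.

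Condition (1.5) is also necessary for convergence throughout $\mathcal H(\ell_0,\eta,c)$. If it fails, put $c'=\min\{c,1/\ell_0\}$ and take

$$F(z)=\ell_0z^2-(1-\ell_0c')z+\eta\quad(z\in\mathbb C),\qquad x_{-1}=-c',\quad x_0=0.$$

This triplet is in the class. Its iterates are real, and $F$ has no real zero.

**Remark 2.6.** Newton's method is a simpler case. For $c=0$, Theorem 2.4 remains true when $\{x_n\}$ and $\{w_n\}$ are the Newton sequences of $F$ and $\varphi$. Normalize as above, and let $t_n$ now be the Newton sequence of $\psi$, so that $2s_{n+1}d_{n+1}=d_n^2$. Then

$$(I-T_{t_{n+1}})v_{n+1}=\int_0^1(T_{\tau_n}-T_{t_n})v_n\,d\theta .$$

Taking the inner product with $v_{n+1}$ and using (2.6)–(2.8), we get $s_{n+1}N_{t_{n+1}}(v_{n+1})\le\frac12d_nN_{t_n}(v_n)$. Since $N_0$ is the original norm, induction gives $\|v_n\|\le N_{t_n}(v_n)\le d_n$.

**Remark 2.7.** The data $\eta=.18$, $c=.185$ are treated in [3] with $\ell=1$ and $\ell_0=.1$. Within the class $\mathcal H$, Theorem 2.4 covers every $\ell_0\le.94$, whatever the value of $\ell$.

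## 3 Divergence of the Secant and Newton Methods in Banach Space

Fix $p\in\{0,1\}$ and consider

$$x_{n+1}=x_n-\delta F(x_{n-p},x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{3.1}$$

For $p=1$ this is (1.2). For $p=0$ it is Newton's method, provided $\delta F(x,x)=F'(x)$. Throughout this section $k'=k-1-p$.

The construction has three parts. A small cubic term makes some coordinates settle late. A triangular truncation turns this delay into an overshoot. A quadratic chain then amplifies the overshoot. We begin with the scalar sequences that describe the amplification.

**Lemma 3.1.** *Let $s_{-1}=s_0=1$ and $1/s_k=1/s_{k-1}+1/s_{k'}$ for $k\ge1$. Let $k_0\ge1$, and let $r_k,e_k$ $(k\ge k_0-1)$ satisfy*

$$r_{k_0-1}=e_{k_0-1}=0,\qquad e_{k_0}\ge2r_{k_0}>0,\qquad 0\le r_k\le s_{k-1}-s_k .$$

*Assume that both $w=r$ and $w=e$ satisfy, for $k>k_0$,*

$$(s_{k-1}+s_{k'})\,w_k=(s_{k-1}-s_k-r_k)\,w_{k'}+(s_{k'}-s_k-r_k)\,w_{k-1}+w_{k'}w_{k-1}. \tag{3.2}$$

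*Then $e_k\to\infty$.*

**Proof.** Put $\hat s_k=s_k+r_k$. For $w=r$, equation (3.2) rearranges to $1/\hat s_k=1/\hat s_{k-1}+1/\hat s_{k'}$. So the non–negative sequence $1/s_k-1/\hat s_k$ satisfies the same linear recurrence as $1/s_k$ for $k>k_0$. It is positive at $k_0$ and $k_0+1$. Hence it is at least $a/s_k$ for some $a>0$, which gives

$$r_k\ge a\,s_k\ge a\,2^{-k}\qquad(k\ge k_0). \tag{3.3}$$

The coefficients in (3.2) are non–negative, so $e_k\ge2r_k$ by induction. For $k\ge k_0$ let $\kappa_k=\inf_{j\ge k}e_j/r_j\ge2$. If $j\ge k+2$, comparison of (3.2) for $e$ and for $r$ gives

$$\frac{e_j}{r_j}\ge\kappa_k+\kappa_k(\kappa_k-1)\,\frac{r_{j'}r_{j-1}}{(s_{j-1}+s_{j'})\,r_j}.$$

The last fraction is at least $a^2/2$, by (3.3) and $r_j\le s_{j-1}\le s_{j'}$. Thus $\kappa_{k+2}\ge\kappa_k(1+a^2\kappa_k/4)$, so $\kappa_k$ grows faster than every geometric sequence. By (3.3), $e_k\to\infty$. $\diamondsuit$

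For positive integers $i,j$, define

$$i*j=\begin{cases}j+1&\text{if } j-p\le i\le j,\\ \max\{i,j\}&\text{otherwise.}\end{cases}$$

**Definition 3.2.** Let $q=4+p$, $k_0=q+1$, $N\ge2$, $\varepsilon>0$ and $0<\eta\le\frac12$. We use the following complex normed spaces, called *blocks*. Each has a *level* and a linear functional $m$ of norm one, called its *mass*.

| Block | Space | Level | Mass |
|---|---|---|---|
| $S_k$ $(k\ge1,\ k\ne2)$ | $\mathbb C$ | $k$ | the identity |
| $S_2=T_1$ | vectors $(u_2,\dots,u_q)$, maximum norm | $2$ | $u_2$ |
| $T_j$ $(2\le j\le N+2)$ | $S_2^{\otimes j}$, projective tensor norm | $3$ | $m^{\otimes j}$ |
| $M_k$ $(k\ge k_0)$ | pairs $(r,w)$, maximum norm | $k$ | $r$ |

Let $\mathbf 1_k\in S_k$ be $1$ for $k\ne2$, and $(1,0,\dots,0)$ for $k=2$. Let $\mathcal X$ be the $l^1$–sum of all the blocks and one further copy $S_0$ of $\mathbb C$. The space $\mathcal X$ is isomorphic to $l^1$.

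Define a linear functional $f$ on $T_{N+2}$ by

$$f(v\otimes v'\otimes u^1\otimes\dots\otimes u^N)=\frac{v_2v'_2}{\pi N}\sum_{k\ne l}\frac{u^k_3\,u^l_q}{k-l}\prod_{i\ne k,l}u^i_2 .$$

Define a bilinear map $B$ on $\mathcal X$ as follows. It vanishes if either argument is in $S_0$. If $u,v$ lie in blocks of levels $i,j$, then $B(u,v)=m(u)m(v)\mathbf 1_{i*j}$, except in these mutually exclusive cases:

(b₁) $u\in T_l$ with $1\le l\le N+1$, and $v\in S_2$: then $B(u,v)=u\otimes v\in T_{l+1}$.

(b₂) $u\in S_{k_0}$ and $v\in T_{N+2}$: then $B(u,v)=u\,(m(v),f(v))\in M_{k_0}$.

(b₃) $u\in M_i$, and either $j<i$ or $v\in S_{i+1+p}$: then $B(u,v)$ is the pair $m(v)u$, placed in $M_{i*j}$.

(b₄) $v\in M_j$, and either $i\le j$ with $i\ne j-p$, or $u\in S_{j+1}$: then $B(u,v)$ is the pair $m(u)v$, placed in $M_{i*j}$.

(b₅) $u=(r,w)\in M_{j-p}$ and $v=(\tilde r,\tilde w)\in M_j$: then $B(u,v)=(r\tilde r,-w\tilde w)\in M_{j+1}$.

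In every case, $B(u,v)$ lies in a single block of level $i*j$ and has mass $m(u)m(v)$.

Let $z(x)$ and $u(x)$ be the components of $x$ in $S_1$ and $S_2$. On $S_2$ put $C(u,v)=(0,u_2v_2,\dots,u_{q-1}v_{q-1})$. Finally, set $F(x)=x-G(x)$ and $\delta F=I-E$, where

$$G(x)=\eta\mathbf 1_1+\tfrac12B(x,x)+\tfrac\varepsilon2\,z(x)\,C(u(x),u(x)),$$

$$2E(x,y)h=B(x,h)+B(h,y)+\varepsilon z(h)\,C(u(x),u(x))+\varepsilon z(y)\,C(u(x)+u(y),u(h)).$$

**Lemma 3.3.** *$F$ is a continuous polynomial of degree three, and*

$$\delta F(x,y)(y-x)=F(y)-F(x),\qquad \delta F(x,x)=F'(x). \tag{3.4}$$

*If $x_0=0$ and $x_{-1}\in S_0$, then $A=F'(x_0)=I$ and $\|F(x_0)\|=\eta$. If also $2\varepsilon R\le1$, then (1.3) and (1.4) hold on $U(0,R)$ with $\ell_0=\frac12$ and $\ell=\frac12(1+3\varepsilon R)$.*

**Proof.** The norm of $f$ is that of the associated multilinear form. It is attained when all coordinates have modulus one. At such a point,

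$$|f|=\frac1{\pi N}\Big|\sum_{k\ne l}\frac{a_kb_l}{k-l}\Big|,\qquad a_k=u_3^k/u_2^k,\quad b_l=u_q^l/u_2^l .$$

Hilbert's inequality [11] bounds the modulus of the sum by $\pi\|a\|_2\|b\|_2=\pi N$. Thus $\|f\|\le1$. It follows that $\|B(u,v)\|\le\|u\|\|v\|$ on every pair of blocks, and hence on $\mathcal X$. Identities (3.4) and the values at $x_0$ follow by substitution.

To estimate $2E(x,y)h$, expand $B(x,h)+B(h,y)$ over pairs of blocks. Add the two terms containing $\varepsilon$ to the contributions of the pair $(S_2,S_1)$. We obtain

$$z(h)\big[m(u(x))\mathbf 1_2+\varepsilon C(u(x),u(x))\big],\qquad z(y)\big[m(u(h))\mathbf 1_2+\varepsilon C(u(x)+u(y),u(h))\big].$$

In each bracket the two summands occupy different coordinates of $S_2$, which carries the maximum norm. Since $2\varepsilon R\le1$, these vectors have norms at most $|z(h)|\|u(x)\|$ and $|z(y)|\|u(h)\|$. So the cubic term does not increase the bound, and

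$$\|E(x,y)\|\le\tfrac12(\|x\|+\|y\|).$$

For $x,y,w\in U(0,R)$, the terms containing $B$ contribute at most $\frac12(\|x-w\|+\|y-w\|)$ to $\|E(x,y)-E(w,w)\|$. The terms containing $\varepsilon$ contribute at most $3\varepsilon R$ times this amount. $\diamondsuit$

We can now compute all the iterates.

**Lemma 3.4.** *Let $x_0=0$ and $x_{-1}\in S_0$. Then (3.1) is well defined, and $\|x_k\|\ge e_k$ for $k\ge k_0$. Here $s_k,r_k,e_k$ are non–negative numbers, left–continuous in $\eta$, with the following properties:*

*(i) $s_{-1}=s_0=1$ and $s_k(s_{k-1}+s_{k'})=s_{k-1}s_{k'}+1-2\eta$ for $k\ge1$;*

*(ii) $r_{k_0-1}=e_{k_0-1}=0$, $r_k\le s_{k-1}-s_k$, and both $r$ and $e$ satisfy (3.2) for $k>k_0$;*

*(iii) $r_{k_0}>0$ and $e_{k_0}=Kr_{k_0}$, where $K=K_0\sum_{j=2}^N1/j$ and $K_0>0$ does not depend on $N$.*

**Proof.** Method (3.1) reads

$$x_n=G(x_{n-1})+E(x_{n-1-p},x_{n-1})(x_n-x_{n-1})\qquad(n\ge1). \tag{3.5}$$

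We first exhibit a solution of (3.5), and then check that the required inverses exist. Since $S_0$ does not enter $E$, we may treat $x_{-1}$ as zero.

For scalar sequences that vanish for $n\le0$, put

$$(a\circ b)_n=a_nb_n-(a_n-a_{n-1-p})(b_n-b_{n-1}).$$

The terms of (3.5) containing $B$ add up to

$$\tfrac12\big[B(x_n,x_n)-B(x_n-x_{n-1-p},\,x_n-x_{n-1})\big].$$

This is $\frac12B(x,x)$ with each product of coordinates replaced by $\circ$.

Let $H_k$ be the sequence equal to $1$ for $n\ge k$ and to $0$ otherwise. Let $J_k=H_k-H_{k+1}$. Directly from the definitions,

$$H_i\circ H_j=H_{i*j}. \tag{3.6}$$

No product lands in $S_1$, so $z(x_n)=\eta$ for $n\ge1$. Consequently, the terms of (3.5) containing $\varepsilon$ add up to $\frac{\varepsilon\eta}2C(u,u)$, again with $\circ$ in place of products.

*The masses.* Write $(W',W'')\to W$ if $B$ sends the blocks $W',W''$ into $W$. Consider the system

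$$\mu(S_1)=\eta,\qquad \mu(W)=\tfrac12\sum_{(W',W'')\to W}\mu(W')\mu(W'')\quad(W\ne S_1). \tag{3.7}$$

Successive approximations starting from zero increase, and their total mass is at most one because $\eta\le\frac12$. Let $\mu$ be their limit. Each $\mu(W)$ is a supremum of continuous non–decreasing functions of $\eta$, so it is left–continuous.

Give a block $W$ of level $k$ the mass sequence $\mu(W)H_k$. By (3.6) and (3.7), this satisfies the mass components of (3.5). The total mass $t_n$ at step $n\ge1$ obeys $t_n=\eta+\frac12(t\circ t)_n$. With $s_n=1-t_n$ this is (i), and in particular $t_n<1$.

All blocks $S_k$ and $T_j$ have positive mass. This follows from $(S_1,S_1)\to S_2$, rule (b₁), $(T_2,S_1)\to S_3$, and $(S_k,S_k)\to S_{k+1}$ for $k\ge3$.

*The block $S_2$.* Since $k*k=k+1$, the coordinate $u_k$ follows the sequence $\beta_kH_k$ for $2\le k\le q$, where

$$\beta_2=s_1-s_2>0,\qquad \beta_{k+1}=\tfrac12\varepsilon\eta\,\beta_k^2 .$$

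These numbers do not depend on $N$.

*The blocks $T_j$.* By (b₁) and (3.6), the coordinate with multi–index $(i_1,\dots,i_j)$ follows

$$2^{1-j}\beta_{i_1}\cdots\beta_{i_j}\,H_{(\cdots((i_1*i_2)*i_3)\cdots)*i_j}.$$

Each multi–index occurring in $f$ begins with $2,2$. It contains one entry $3$ and one entry $q$, and all its other entries are $2$. Now $2*2=3$, and $i*2=i$ for $i\ge3$. Also

$$(3*3)*q=q+1,\qquad (3*q)*3=q .$$

Hence the terms of $f$ with $k>l$ carry $H_q$, and those with $k<l$ carry $H_{q+1}$. Since $\sum_{k>l}1/(k-l)=N\sum_{j=2}^N1/j$, the values of $f$ on the $T_{N+2}$–component form the sequence

$$K\,\mu(T_{N+2})\,J_q,\qquad K=\frac{\beta_3\beta_q}{\pi\beta_2^2}\sum_{j=2}^N\frac1j . \tag{3.8}$$

*The blocks $M_k$.* Put $r_k=\mu(M_k)$ for $k\ge k_0$. Then $\mu(S_k)=s_{k-1}-s_k-r_k\ge0$. We seek the second coordinate of $M_k$ in the form $e_kJ_k$. Formula (3.6) gives

$$\begin{aligned}
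&J_k\circ H_j=J_k\quad(j<k), &&H_i\circ J_k=J_k\quad(i\le k'),\\
&J_{k'}\circ H_k=J_k, &&H_i\circ J_{k-1}=J_k\quad(k'<i\le k),\\
&J_{k'}\circ J_{k-1}=-J_k .
\end{aligned}\tag{3.9}$$

These cover all products sent into $M_k$ by (b₃)–(b₅). The last minus sign cancels the one in (b₅). So, for $k>k_0$, the two coordinates of $M_k$ in (3.5) reduce to

$$2w_k=(t_{k-1}+t_{k'})\,w_k+\mu(S_k)\,w_{k'}+(t_k-t_{k'}-r_k)\,w_{k-1}+w_{k'}w_{k-1},$$

with $w=r$ and $w=e$ respectively. This is (3.2).

For $k=k_0$, the last three terms are replaced by the contribution of (b₂). By (3.8) and $H_{k_0}\circ J_q=J_{k_0}$, this contribution is $\mu(S_{k_0})\mu(T_{N+2})>0$ for $r$, and $K$ times that number for $e$. This gives (iii). These equations determine the numbers $e_k$ recursively, and we have a solution of (3.5).

*Invertibility.* Order the blocks as

$$S_1,\ S_2,\ T_2,\dots,T_{N+2},\ S_3,\dots,S_{k_0},\ M_{k_0},\ S_{k_0+1},\ M_{k_0+1},\dots$$

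A product never lands in a block that precedes one of its factors. Thus $E(x_{n-p},x_n)$, which vanishes on $S_0$, is block triangular.

When a product lands in the block of one factor, it depends on the other factor only through its mass. So the diagonal blocks arising from $B$ have norm at most $(t_{n-p}+t_n)/2<1$. On $S_2$ this block is a diagonal matrix, and the cubic term adds a strictly triangular one. Hence every diagonal block of $I-E(x_{n-p},x_n)$ is invertible.

The points $x_{n-p}$ and $x_n$ are supported on levels at most $n$. Therefore $E(x_{n-p},x_n)$ preserves the finite–dimensional sum of the blocks of level at most $n+k_0$. On all later blocks it is multiplication by $(t_{n-p}+t_n)/2$. It follows that $I-E(x_{n-p},x_n)$ has a bounded inverse, and our solution of (3.5) is the sequence (3.1). $\diamondsuit$

**Theorem 3.5.** *Let $R\ge1$, $\sigma>0$ and $p\in\{0,1\}$. There exist a complex Banach space $\mathcal X$ isomorphic to $l^1$, a continuous cubic polynomial $F:\mathcal X\to\mathcal X$, a polynomial divided difference $\delta F$ satisfying (3.4), and points $x_{-1}\ne x_0$ in $U(x_0,R)$, such that:*

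*(a) conditions (1.3) and (1.4) hold on $U(x_0,R)$ with $\ell_0=\frac12$ and $\ell\le(1+\sigma)\ell_0$;*

*(b) the numbers $c=\|x_0-x_{-1}\|$ and $\eta=\|A^{-1}F(x_0)\|$ satisfy $\ell_0c+2\sqrt{\ell_0\eta}<1$;*

*(c) equation (1.1) has a solution in $U(x_0,1)$;*

*(d) method (3.1) is well defined for all $n$, and $\|x_n\|\to\infty$.*

**Proof.** Choose $\varepsilon>0$ with $2\varepsilon R\le1$ and $3\varepsilon R\le\sigma$. Lemma 3.3 gives (a) for every $N$ and $\eta$.

First take $\eta=\frac12$, and fix $N$ so large that $K\ge2$. Lemmas 3.4 and 3.1 show that $e_k\to\infty$. Fix $k>k_0$ with $e_k,e_{k+1}>4$. By left–continuity, both inequalities persist for some $\eta<\frac12$.

For this $\eta$, equation (3.2) and $s_j\le1$ give, by induction,

$$e_j\ge\tfrac12\,e_{j'}e_{j-1}\ge2e_{j-1}\qquad(j\ge k+2).$$

Since $\|x_j\|\ge e_j$, this proves (d).

Choose $x_{-1}\in S_0$ of norm $c\in(0,1)$ with $c/2+\sqrt{2\eta}<1$. Then (b) holds. Finally, $\|G(0)\|=\eta$ and $\|G'(x)\|\le\|x\|$. So $G$ is a contraction of $\overline U(0,1-\sqrt{1-2\eta})$ into itself, which proves (c). $\diamondsuit$

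**Remark 3.6.** For Newton's method, the operator of Theorem 3.5 satisfies every hypothesis of Remark 2.6 except that $\mathcal X$ is a Hilbert space. That assumption therefore cannot be dropped.

The degree three cannot be lowered. If $F$ is quadratic and $\delta F$ is affine in $(x,y)$, then (1.4) on a ball implies (1.3) with $\ell=\ell_0$, and the classical theorems apply.

**Remark 3.7.** In our examples the left side of (1.5) is extremely close to one. It must approach one as $\sigma\to0$, since the classical condition remains sufficient. Theorem 3.5 shows that $\ell$ cannot simply be replaced by $\ell_0$ in the Banach space criteria of [1]–[6], even for holomorphic operators. It does not determine the best constant for that class.

For the Secant method, Theorems 2.4 and 3.5 use different divided differences. We leave open whether (1.5) suffices for holomorphic operators in every complex Banach space when $\delta F$ is given by (1.6).

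## References

[1] ARGYROS, I.K., *On the Newton–Kantorovich hypothesis for solving equations*, J. Comput. Appl. Math., **169** (2004), 315–332.

[2] ARGYROS, I.K., *New sufficient convergence conditions for the secant method*, Czechoslovak Math. J., **55** (2005), 175–187.

[3] ARGYROS, I.K. AND HILOUT, S., *Convergence conditions for the Secant method*, Cubo, **12** (2010).

[4] ARGYROS, I.K. AND HILOUT, S., *Semilocal convergence conditions for the secant method, using recurrent functions*, Rev. Anal. Numér. Théor. Approx., **40** (2011), 107–119.

[5] ARGYROS, I.K. AND HILOUT, S., *Weaker conditions for the convergence of Newton's method*, J. Complexity, **28** (2012), 364–387.

[6] ARGYROS, I.K. AND HILOUT, S., *Weaker convergence conditions for the secant method*, Appl. Math., **59** (2014), 265–284.

[7] DE BRANGES, L. AND ROVNYAK, J., *Canonical models in quantum scattering theory*, in Perturbation Theory and its Applications in Quantum Mechanics, Wiley, New York, 1966, 295–392.

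[8] DENNIS, J.E., *Toward a unified convergence theory for Newton–like methods*, in Nonlinear Functional Analysis and Applications (L.B. Rall, ed.), Academic Press, New York, 1971, 425–472.

[9] ESPARZA, J., KIEFER, S. AND LUTTENBERGER, M., *Newtonian program analysis*, J. ACM, **57** (2010), Article 33.

[10] GUTIÉRREZ, J.M. AND HERNÁNDEZ, M.A., *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal., **20** (2000), 521–532.

[11] HARDY, G.H., LITTLEWOOD, J.E. AND PÓLYA, G., *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[12] KANTOROVICH, L.V. AND AKILOV, G.P., *Functional Analysis*, Pergamon Press, Oxford, 1982.

[13] KWAPIEŃ, S. AND PEŁCZYŃSKI, A., *The main triangle projection in matrix spaces and its applications*, Studia Math., **34** (1970), 43–68.

[14] POTRA, F.A., *Sharp error bounds for a class of Newton–like methods*, Libertas Math., **5** (1985), 71–84.
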